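\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\bW}{\boldsymbol W}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Multivariate Tail Estimation: Homogeneity is worth one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of a regularly varying vector, given that its first component is large, can be estimated by counting $k$ extreme observations or through the quasi-spectral decomposition. For one failure set the second method is known to lower the variance by a constant factor. We ask how much it gains uniformly over a class of sets. For every class of radially increasing sets and every $m>2$, its worst-case error is $O(k^{-1/m})$ if and only if that of counting is $O(k^{-1/(m+1)})$. For the class of all increasing sets we find the minimax rate under a second order condition, with unknown tail index. The quasi-spectral estimator attains this rate, and counting misses it for every choice of $k$.
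\end{abstract}

\section{Introduction}
Let $\bX=(X_1,\ldots,X_d)$, $d\ge2$, be a nonnegative regularly varying vector whose first component is positive, has tail index $\alpha$ and has a continuous distribution function $F$. We are interested in the probabilities
\begin{align}\label{eq:target}
\nu_x(C)=\pr(\bX\in xC\mid X_1>x)
\end{align}
of failure sets $C$, for large $x$. As $x\to\infty$, $\nu_x$ converges to the law $\nu=\nu_{\alpha,H}$ of $\bV=V_1(1,\Theta)$. Here $\pr(V_1>r)=r^{-\alpha}$ for $r\ge1$, and the angle $\Theta$ is independent of $V_1$, with some law $H$ on $[0,\infty)^{d-1}$. This representation goes back to \cite{BS}. Kulik and Tong \cite{KT} call it the \textit{quasi-spectral} decomposition.

Take an i.i.d.\ sample $\bX_i=(X_{i1},\ldots,X_{id})$, $i\le n$, and let $X_{n:n-k}$ be the $(k+1)$th largest first component. The empirical estimator of $\nu(C)$ is
\begin{align}\label{eq:emp}
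\hat\nu^{\rm E}(C)=\frac1k\sum_{i=1}^n\ind{\bX_i\in X_{n:n-k}C}\ind{X_{i1}>X_{n:n-k}}\;.
\end{align}
The quasi-spectral estimator keeps the observed angles and integrates out the radius. With $f_C(\theta)=\pr(V_1(1,\theta)\in C)$, it is
\begin{align}\label{eq:qs}
\nu_{\alpha,\hat H}(C)=\frac1k\sum_{i=1}^nf_C\left(\frac{X_{i2}}{X_{i1}},\ldots,\frac{X_{id}}{X_{i1}}\right)\ind{X_{i1}>X_{n:n-k}}\;,
\end{align}
where $\hat H$ is the empirical law of the $k$ angles. For $C=\{v_2>y\}$ and $d=2$ we get $f_C(\theta)=(\theta/y\wedge1)^\alpha$, the case studied in \cite{KT}. There both estimators converge at rate $k^{-1/2}$, and (\ref{eq:qs}) has the smaller variance. See \cite{DSW} for related comparisons in time series.

Often one estimated measure has to serve for many sets. For example, the simulation method of \cite{MLT} draws extreme scenarios from a measure of the type (\ref{eq:qs}) and evaluates several risk measures on them. We therefore ask: \textit{uniformly over a class of failure sets, can (\ref{eq:qs}) beat (\ref{eq:emp}) by more than a constant, and by how much?}

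Our only structural assumption is the one already made in \cite[Theorem 4]{KT}, that $tC\subseteq C$ for $t\ge1$. Write the stochastic errors of (\ref{eq:emp}) and (\ref{eq:qs}), in the worst case over $H$, as $k^{-1/m_{\rm E}}$ and $k^{-1/m_{\rm Q}}$. We prove that for every class of such sets
\begin{align}\label{eq:law}
m_{\rm Q}=\max(2,\,m_{\rm E}-1)\;,
\end{align}
and that no estimator improves on (\ref{eq:qs}) by more than a factor of four. Thus homogeneity removes exactly one dimension from the problem, until the parametric rate is reached. Half of (\ref{eq:law}) comes from an explicit inequality that holds for each fixed $H$.

Uniform bounds for the empirical angular measure are known for Vapnik--Chervonenkis classes \cite{CJLSS}, and minimax Wasserstein rates are known in linear factor models \cite{ZBMNW}. The closest results come from outside extreme value theory. Under entropy conditions of order $\varepsilon^{-m}$, the exponent $1/m$ is familiar for classes of functions \cite{D69}, and $1/(m+1)$ for classes of sets \cite{D82,Han}. For Gaussian linear forms, \cite{DMS} showed that comparison with uniform random thresholds can raise the required sample size from $\varepsilon^{-2}$ to $\varepsilon^{-3}$. Our comparison holds for arbitrary classes, assumes nothing about entropy or Gaussianity, and loses no logarithm.

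The paper proceeds as follows. Section \ref{sec:prel} defines the two errors and Section \ref{sec:main} compares them. Section \ref{sec:incr} treats all increasing sets, including the bias, unknown $\alpha$ and unknown marginals. Proofs are collected in Section \ref{sec:tech}, and we close with some comments.

\section{Preliminaries}\label{sec:prel}
Inequalities between vectors are componentwise. We write $\bar F=1-F$, $Hf=\int f\,\mathrm dH$ and $\|\mu\|_{\mathcal C}=\sup_{C\in\mathcal C}|\mu(C)|$. The $\epsilon_i$ are independent symmetric signs. The letters $c,K$ denote positive constants that may change from line to line.

\subsection{Failure sets}
\begin{definition}
A Borel set $C\subseteq[0,\infty)^d$ is radially increasing if $tC\subseteq C$ for all $t\ge1$. It is increasing if $v\in C$ and $w\ge v$ imply $w\in C$.
\end{definition}
The variable $U=V_1^{-\alpha}$ is uniform on $(0,1)$ and independent of $\Theta$. A radially increasing set meets each ray in a half-line or not at all, so
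\begin{align}\label{eq:subgraph}
\ind{\bV\in C}=\ind{U<f_C(\Theta)}\quad\mbox{a.s.}
\end{align}
Conversely, every Borel $f$ with values in $[0,1]$ equals $f_C$ for the radially increasing set $C=\{v:v_1>0,\ v_1^{-\alpha}<f(v_2/v_1,\ldots,v_d/v_1)\}$.

\subsection{The two stochastic errors}
Let $\mathcal C$ be a countable class of radially increasing sets and $\mathcal F=\{f_C:C\in\mathcal C\}$. For i.i.d.\ copies $(U_i,\Theta_i)$ of $(U,\Theta)$, let $H_k$ be the empirical law of $\Theta_1,\ldots,\Theta_k$, and put
\begin{align*}
e_k=\E\sup_{f\in\mathcal F}\left|\frac1k\sum_{i=1}^k\ind{U_i<f(\Theta_i)}-Hf\right|\;,\qquad
q_k=\E\sup_{f\in\mathcal F}|H_kf-Hf|\;.
\end{align*}
Given $X_{n:n-k}=x$, the $k$ vectors $\bX_i/x$ with $X_{i1}>x$ are i.i.d.\ with law $\nu_x$. So $e_k$ and $q_k$ are the conditional risks of (\ref{eq:emp}) and (\ref{eq:qs}) when $\nu_x=\nu$. In general, by maximal coupling, they differ from these risks by at most the total variation distance between $\nu_x$ and $\nu$.

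By Jensen's inequality, $q_k$ is nonincreasing and $kq_k$ is nondecreasing. For i.i.d.\ $Y_i$ and a countable class of $[0,1]$-valued functions $g$, symmetrization \cite[Lemma 6.3]{LT} and $\E(\sum_{i\le k}\epsilon_i)_+\le\sqrt k/2$ give
\begin{align}\label{eq:sym}
\E\sup_g\sum_{i=1}^k\epsilon_ig(Y_i)\le2\,\E\sup_g\left|\sum_{i=1}^k\{g(Y_i)-\E g(Y_i)\}\right|+\frac{\sqrt k}2\;.
\end{align}

\section{Comparison of the two estimators}\label{sec:main}
Our first result limits the gain for each angular law. Proofs for this section and the next are in Section \ref{sec:tech}.
\begin{theorem}\label{th:ineq}
For every $\mathcal C$, every $H$ and all integers $1\le j\le k$,
\begin{align*}
q_k\le e_k\le13\,q_j+\frac2{\sqrt j}+\frac{2j}k\;.
\end{align*}
In particular, if $m\ge2$ and $q_k=O(k^{-1/m})$, then $e_k=O(k^{-1/(m+1)})$.
\end{theorem}
So if the quasi-spectral estimator has accuracy $\varepsilon\le1$ with $j\ge\varepsilon^{-2}$ extremes, the empirical one has accuracy $17\varepsilon$ with $\lceil j/\varepsilon\rceil$ extremes.

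\subsection{The worst case over angular laws}
Fix a Borel set $S$ of angles. Let $e_k^*$ and $q_k^*$ be the suprema of $e_k$ and $q_k$ over all laws $H$ on $S$. For these errors, the largest gain allowed by Theorem \ref{th:ineq} always occurs.
\begin{theorem}\label{th:law}
For every $\mathcal C$ and $S$ the following hold.
\begin{enumerate}
\item For $m>2$, we have $q_k^*=O(k^{-1/m})$ if and only if $e_k^*=O(k^{-1/(m+1)})$.
\item If $e_k^*=O(k^{-a})$ for some $a>1/3$, then $q_k^*=O(k^{-1/2})$.
\item Every estimator $T$ based on $k$ independent copies of $\bV$ satisfies $\sup_H\E\|T-\nu_{\alpha,H}\|_{\mathcal C}\ge q_k^*/4$, even if $\alpha$ is known.
\end{enumerate}
\end{theorem}
Define $m_{\rm Q}=\inf\{m\ge2:q_k^*=O(k^{-1/m})\}$, and $m_{\rm E}$ likewise from $e_k^*$. Part 1 then gives (\ref{eq:law}).

\subsection{A fixed angular law}
For a fixed $H$ the gain can be any fraction of a dimension. Hence Theorem \ref{th:ineq} describes all possible pairs of polynomial rates.
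\begin{proposition}\label{pr:pairs}
Let $H$ have no atoms and let $2\le m\le m'\le m+1$. There is a class $\mathcal C$ with $q_k\asymp k^{-1/m}$ and $e_k\asymp k^{-1/m'}$.
\end{proposition}

\section{Increasing failure sets}\label{sec:incr}
We now take the class of all increasing sets, and denote its norm by $\|\cdot\|$. Integrating over level sets shows that this norm controls the error in $\E\psi(\bV)$ simultaneously for all nondecreasing losses $\psi$ with values in $[0,1]$.

The class is uncountable, but finite unions of closed upper orthants with rational corners give the same estimation errors. Indeed, for $t>1$ an increasing set $C$ is covered by such orthants that lie in $C/t$ and avoid the sample points outside $C$. Moreover $\nu_{\alpha,H}(C/t)\to\nu_{\alpha,H}(C)$ as $t\downarrow1$.

A \textit{cell} is a product of $d-1$ sets, each equal to $\{0\}$ or to $[e^z,e^{z+1})$ with $z\in\mathbb Z$. Put $M(H)=\sum_QH(Q)^{1/2}$, the sum being over cells. By the Cauchy--Schwarz inequality, $M(H)$ is finite if the logarithms of the nonzero coordinates of $\Theta$ have a moment of order greater than $d-1$. Let $H_0$ be the law under which $\log\Theta$ is uniform on $[0,1)^{d-1}$. We use the rates
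\begin{center}
\begin{tabular}{c|ccc}
 & $d=2$ & $d=3$ & $d\ge4$\\ \hline
$w(k)$ & $k^{-1/2}$ & $k^{-1/2}\log^{1/2}(ek)$ & $k^{-1/(d-1)}$\\
$\tilde w(k)$ & $k^{-1/2}\log^{3/4}(ek)$ & $k^{-1/3}$ & $k^{-1/d}$
\end{tabular}
\end{center}
Constants may depend on $d$ and on a compact interval $I\subset(0,\infty)$ containing $\alpha$.
\begin{proposition}\label{pr:incr}
For every $H$ we have $q_k\le KM(H)w(k)$, and the factor $M(H)$ can be dropped if $d=2$. For $H=H_0$ we have $q_k\ge cw(k)$ and $e_k\ge c\tilde w(k)$.
\end{proposition}
The bound on $e_k$ is an adaptation of results of \cite{D82,Shor} on uniform samples.

\subsection{Bias and unknown $\alpha$}
A smaller stochastic error would be of little use if it came with a larger bias. At levels above $x$, the bias of the empirical estimator is measured by
\begin{align*}
b(x)=\sup_{y\ge x}\|\nu_y-\nu\|\;.
\end{align*}
The same quantity controls the quasi-spectral estimator. Let $\hat\alpha$ be the Hill estimator based on the same $k$ observations, that is, $1/\hat\alpha=k^{-1}\sum_i\log_+(X_{i1}/X_{n:n-k})$.
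\begin{theorem}\label{th:bias}
For $1\le k<n$,
\begin{align*}
\E\|\nu_{\hat\alpha,\hat H}-\nu\|\le2q_k+K\left\{k^{-1/2}+\E\,b(X_{n:n-k})\right\}\;.
\end{align*}
The same bound holds with $\alpha$ in place of $\hat\alpha$.
\end{theorem}
Fix $\rho>0$ and $L,M\ge1$. Let $\mathcal P$ consist of the laws of $\bX$ with $\alpha\in I$, $M(H)\le M$ and
\begin{align}\label{eq:second}
\|\nu_x-\nu\|\le L\bar F(x)^\rho\;,\qquad x>0\;.
\end{align}
Put $a_n=\min_{1\le k<n}\{w(k)+(k/n)^\rho\}$, and define $\tilde a_n$ likewise from $\tilde w$. Their orders are
\begin{center}
\begin{tabular}{c|ccc}
 & $d=2$ & $d=3$ & $d\ge4$\\ \hline
$a_n$ & $n^{-\rho/(2\rho+1)}$ & $(n^{-1}\log n)^{\rho/(2\rho+1)}$ & $n^{-\rho/((d-1)\rho+1)}$\\
$\tilde a_n$ & $(n^{-1}\log^{3/2}n)^{\rho/(2\rho+1)}$ & $n^{-\rho/(3\rho+1)}$ & $n^{-\rho/(d\rho+1)}$
\end{tabular}
\end{center}
In every dimension $a_n=o(\tilde a_n)$.
\begin{theorem}\label{th:minimax}
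For large $n$, with constants that also depend on $\rho,L,M$:
\begin{enumerate}
\item $\inf_T\sup_{\mathcal P}\E\|T-\nu\|\asymp a_n$, the infimum being over all estimators based on $\bX_1,\ldots,\bX_n$. This rate is attained by $\nu_{\hat\alpha,\hat H}$, with the $k$ that defines $a_n$.
\item There is one fixed law in $\mathcal P$ for which $\min_{1\le k<n}\E\|\hat\nu^{\rm E}-\nu\|\ge c\tilde a_n$.
\end{enumerate}
\end{theorem}

\subsection{Unknown marginals}
Suppose instead that the marginals $F_j$ are continuous and unknown, and that the assumptions above apply to the standardized vector with components $1/\bar F_j(X_j)$, for which $\alpha=1$. The law $\hat H$ of the standardized angles is then not observable. Let $R_{ij}$ be the rank of $X_{ij}$ in column $j$, counted from the top. Let $\tilde H$ be the empirical law of $(R_{i1}/R_{i2},\ldots,R_{i1}/R_{id})$ over the indices with $R_{i1}\le k$.
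\begin{proposition}\label{pr:rank}
We have $\E\|\nu_{1,\tilde H}-\nu_{1,\hat H}\|\le Kk^{-1/2}$. Hence the upper bounds of Theorems \ref{th:bias} and \ref{th:minimax} hold for the rank estimator $\nu_{1,\tilde H}$.
\end{proposition}

\section{Technical Details}\label{sec:tech}
We begin with a contraction principle for random thresholds. As in Lindeberg's method and in the proof of the usual contraction principle \cite[Theorem 4.12]{LT}, we replace one coordinate at a time.
\begin{lemma}\label{le:contr}
Let $T\subset[0,1]^k$ be finite, $\tau\in(0,1]$ and $\sigma\in\{-1,1\}$. Let $U_i$ be uniform on $(0,1)$ and $\xi_i$ be Bernoulli with mean $\tau$, with all $U_i,\xi_i,\epsilon_i$ independent. Then
\begin{align*}
\E\max_{t\in T}\sum_{i=1}^k\sigma\left(\ind{U_i<t_i}-t_i\right)\le k\tau+\frac2\tau\,\E\max_{t\in T}\sum_{i=1}^k\xi_i\epsilon_it_i\;.
\end{align*}
\end{lemma}
\begin{proof}
It suffices to show that for each $i$ and all real numbers $(a_t)_{t\in T}$,
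\begin{align}\label{eq:step}
\E\max_t\left\{a_t+\sigma(\ind{U_i<t_i}-t_i)\right\}\le\tau+\E\max_t\left\{a_t+2\tau^{-1}\xi_i\epsilon_it_i\right\}\;.
\end{align}
Indeed, we can apply (\ref{eq:step}) for $i=1,\ldots,k$ in turn, conditionally on the other coordinates, with $a_t$ the current sum of the other terms.

Let $A=\max_ta_t$. Let $s_-$ and $s_+$ be the smallest and largest values of $t_i$ among those $t$ with $a_t\ge A-1$. The function $s\mapsto\ind{U_i<s}-s$ takes its values in $[-U_i,1-U_i]$, an interval of length one. So the maximum on the left of (\ref{eq:step}) is attained at some $t$ with $a_t\ge A-1$. It is therefore at most $A+\ind{U_i<s_+}-s_-$ if $\sigma=1$, and at most $A+s_+-\ind{U_i<s_-}$ if $\sigma=-1$. In both cases its mean is at most $A+s_+-s_-$.

On the right, choose $t$ with $a_t=A$ when $\xi_i=0$. When $\xi_i\epsilon_i=\pm1$, choose $t$ with $a_t\ge A-1$ and $t_i=s_\pm$. The expectation is then at least
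\begin{align*}
(1-\tau)A+\frac\tau2\left(A-1+\frac{2s_+}\tau\right)+\frac\tau2\left(A-1-\frac{2s_-}\tau\right)=A-\tau+s_+-s_-\;.
\end{align*}
This proves (\ref{eq:step}).
\end{proof}

\subsection{Proof of Theorem \ref{th:ineq}}
Jensen's inequality, conditionally on the angles, gives $q_k\le e_k$. For the other bound we may assume by monotone convergence that $\mathcal F$ is finite. We may also assume $0\in\mathcal F$, which changes neither error.

Take $\tau=j/k$ and $N=\sum_i\xi_i$. Then $\E N=j$ and $\E(N\vee j)=j+\E|N-j|/2\le3j/2$. The monotonicity of $q_k$ and of $kq_k$ gives $Nq_N\le(N\vee j)q_j$. Applying (\ref{eq:sym}) conditionally on the $\xi_i$, we get
\begin{align*}
\E\max_f\sum_{i=1}^k\xi_i\epsilon_if(\Theta_i)\le\E\left[2Nq_N+\sqrt N/2\right]\le3jq_j+\sqrt j/2\;.
\end{align*}
By Lemma \ref{le:contr}, applied conditionally on the angles,
\begin{align*}
\E\max_f\frac\sigma k\sum_{i=1}^k\left\{\ind{U_i<f(\Theta_i)}-f(\Theta_i)\right\}\le\frac jk+6q_j+\frac1{\sqrt j}\;,\qquad\sigma=\pm1\;.
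\end{align*}
Both maxima are nonnegative, so their sum bounds the maximum of the absolute value. Adding $q_k\le q_j$ gives the inequality. For the last assertion take $j=\lceil k^{m/(m+1)}\rceil$.\qed

\subsection{Proof of Theorem \ref{th:law}}
The ``only if'' in part 1 follows from Theorem \ref{th:ineq}. For the converse and for part 2, suppose that $e_k^*\le Ak^{-1/(m+1)}$ for all $k$, with $m\ge1$. In part 2 we can take $m<2$.

Points $\theta_1,\ldots,\theta_D\in S$ are \textit{$t$-shattered} if there are levels $s_l$ with the following property: for every $J\subseteq\{1,\ldots,D\}$, some $f\in\mathcal F$ has $f(\theta_l)\ge s_l+t$ for $l\in J$ and $f(\theta_l)\le s_l$ for $l\notin J$. Given such points, let $H$ be uniform on them and take $k=\lceil D/t\rceil\le2D/t$.

Each segment $(s_l,s_l+t)\times\{\theta_l\}$ has probability $t/D$. It therefore contains one of the $k$ points $(U_i,\Theta_i)$ with probability at least $1-e^{-1}$. Select one sample point from each occupied segment. The indicators (\ref{eq:subgraph}) realize every pattern of zeros and ones on the selected points. Averaging out the other signs by Jensen's inequality, we obtain
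\begin{align*}
\E\sup_f\sum_{i=1}^k\epsilon_i\ind{U_i<f(\Theta_i)}\ge\frac{(1-e^{-1})D}2\ge\frac{kt}7\;.
\end{align*}
By (\ref{eq:sym}), $t/7\le(2A+1)k^{-1/(m+1)}$. Since $k\ge D/t$, it follows that $D\le(14A+7)^{m+1}t^{-m}$.

We now use a theorem of Rudelson and Vershynin \cite[Theorem 1.3 and Section 5]{RV}. If, for all $t>0$, every $t$-shattered set has at most $Bt^{-m}$ points, then the logarithm of the $t$-covering number in $L^2(\mu)$ is at most $K(B,m)t^{-m}$ for every finitely supported probability measure $\mu$. Symmetrization and Dudley's entropy bound then give, for $0\le\delta\le1$,
\begin{align*}
q_k^*\le K\left(\delta+k^{-1/2}+k^{-1/2}\int_\delta^1t^{-m/2}\,\mathrm dt\right)\;.
\end{align*}
Take $\delta=k^{-1/m}$ if $m>2$, and $\delta=0$ if $m<2$.

For part 3 we use a random discrete law as a prior, a familiar device in lower bounds (see e.g.\ \cite{NWR}). Fix a law $G$ on $S$. Draw $\theta_1,\ldots,\theta_{2k}$ independently from $G$ and put $H=(2k)^{-1}\sum_l\delta_{\theta_l}$. Generate the observed angles by drawing $k$ labels from $\{1,\ldots,2k\}$ with replacement. Let $J$ consist of the first $k$ unused labels. Form $H'$ by replacing the $\theta_l$, $l\in J$, with independent copies $\theta_l'$. The pairs $({\rm data},H)$ and $({\rm data},H')$ have the same law. Hence
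\begin{align}\label{eq:resample}
2\,\E\|T-\nu_{\alpha,H}\|_{\mathcal C}&\ge\E\|\nu_{\alpha,H}-\nu_{\alpha,H'}\|_{\mathcal C}\nonumber\\
&=\frac1{2k}\E\sup_f\left|\sum_{l\in J}\{f(\theta_l)-f(\theta_l')\}\right|\ge\frac{q_k(G)}2\;,
\end{align}
where $q_k(G)$ is computed under $G$ and the last step is Jensen's inequality. Now take the supremum over $G$.\qed

\subsection{Proof of Proposition \ref{pr:pairs}}
For $\eta=2^{-l}$, $l\ge1$, put $h=\eta^{m'-m}$ and $D=\lceil\eta^{1-m'}\rceil\ge2$. Since $\eta\le h\le1$, we can choose $D$ disjoint sets, each of $H$-measure $\eta/(hD)$. Let $\mathcal F_l$ consist of the functions $h\mathbf 1_B$, where $B$ is a union of some of these sets. Put $\mathcal F=\bigcup_l\mathcal F_l$.

Let $Z_l^{\rm Q}$ and $Z_l^{\rm E}$ be the suprema over $\mathcal F_l$ in the definitions of $q_k$ and $e_k$. The largest absolute subset sum of $D$ numbers is within a factor of two of the sum of their absolute values. A binomial proportion with parameters $k$ and $p\le1/2$ has mean absolute deviation of order $p\wedge\sqrt{p/k}$. Taking $p=\eta/(hD)$ and $p=\eta/D$, respectively, we find
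\begin{align*}
\E Z_l^{\rm Q}\asymp\eta\left\{1\wedge(k\eta^m)^{-1/2}\right\}\;,\qquad
\E Z_l^{\rm E}\asymp\eta\left\{1\wedge(k\eta^{m'})^{-1/2}\right\}\;.
\end{align*}
Since $m,m'\ge2$, the suprema over $l$ have orders $k^{-1/m}$ and $k^{-1/m'}$.

In both cases the envelope of the summands has second moment at most $\eta$. The Efron--Stein inequality gives $\mathrm{var}(Z_l)\le2^{1-l}/k$. So $\E\sup_lZ_l$ exceeds $\sup_l\E Z_l$ by at most $(\sum_l\mathrm{var}(Z_l))^{1/2}\le\sqrt{2/k}$.\qed

\subsection{Proof of Proposition \ref{pr:incr}}
\textit{Upper bound.} Let $C$ be increasing, $t\ge1$ and $\theta\le t\theta'$. The density of $tV_1$ is at most $t^\alpha$ times that of $V_1$, so $f_C(\theta)\le\pr(tV_1(1,\theta')\in C)\le t^\alpha f_C(\theta')$. Consequently
\begin{align}\label{eq:lip}
f_C(\theta)-f_C(\theta')\le1-t^{-\alpha}\le\alpha\log t\qquad\mbox{whenever }\theta\le t\theta',\ t\ge1\;.
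\end{align}
In particular $f_C$ is nondecreasing. If $d=2$, then $|H_kf_C-Hf_C|$ is at most the Kolmogorov distance between $H_k$ and $H$, whose mean is at most $Kk^{-1/2}$.

For general $d$ we use the following facts \cite{D69,AKT,BL}. For any law on $[0,1]^{d-1}$, the mean Wasserstein distance $W_1$ to the empirical law of $N$ observations is at most $Kw(N)$. For the uniform law it is also at least $cw(N)$.

In logarithmic coordinates, each cell $Q$ is a unit cube of dimension at most $d-1$. By (\ref{eq:lip}), $f_C$ is $\alpha$-Lipschitz on it for the maximum norm. Let $N_Q=kH_k(Q)$ and write
\begin{align*}
|H_kf-Hf|\le\sum_Q|H_k(Q)-H(Q)|+\sum_{Q:N_Q>0}\frac{N_Q}k\,\big|H_k(f\mid Q)-H(f\mid Q)\big|\;.
\end{align*}
Condition on the counts and use $Nw(N)\le\sqrt{Nk}\,w(k)$ for $N\le k$. This gives
\begin{align*}
q_k\le\sum_Q\sqrt{H(Q)/k}+Kw(k)\sum_Q\E\sqrt{N_Q/k}\le KM(H)w(k)\;.
\end{align*}

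\textit{Lower bound for $q_k$.} Put $p=d-1$. Let $h:\mathbb R^p\to[-1/2,1/2]$ be $(2p)^{-1}$-Lipschitz for the maximum norm, and set $u(z)=(2p)^{-1}\sum_jz_j-1+h(z)$. Then $u$ is nondecreasing, and adding $s\ge0$ to every coordinate increases $u$ by at most $s$. Hence
\begin{align*}
C=\left\{v\in(0,\infty)^d:\log v_1+u\big(\log(v_2/v_1),\ldots,\log(v_d/v_1)\big)>0\right\}
\end{align*}
is increasing. On $[0,1]^p$ we have $u\le0$, so $f_C(e^z)=f_0(z)e^{\alpha h(z)}$, where $f_0$ is the smooth positive function obtained for $h=0$.

Let $g$ be $1$-Lipschitz on $[0,1]^p$ with $g(0)=0$. For a small $c$ that does not depend on $g$, the function $h=\alpha^{-1}\log(1+cg/f_0)$ satisfies the required bounds on the cube, and it extends to $\mathbb R^p$ with the same bounds. Thus both $f_0$ and $f_0+cg$ come from increasing sets. By Kantorovich duality, $2q_k\ge c\,\E W_1(H_k,H_0)$ in logarithmic coordinates. So $q_k\ge cw(k)$.

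\textit{Lower bound for $e_k$.} Under $H_0$, the density of $\log\bV$ is bounded below on the cube $B=(0,1/4)\times(1/2,3/4)^{d-1}$. Let $d\ge3$, and divide $B$ into $l^d$ equal cubes, where $l=\lceil k^{1/d}\rceil$. At least $l^{d-1}/d$ of them have the same sum of indices, and each is occupied with probability at least $c$. Choosing one sample point from each occupied cube among these gives a set $A$ of pairwise incomparable points with $\E|A|\ge ck^{1-1/d}$. The increasing set generated by $A$ remains increasing when $A$ is removed. The two sets have the same $\nu$-measure, while their empirical measures differ by $|A|/k$. Hence $e_k\ge\E|A|/(2k)\ge ck^{-1/d}$.

For $d=2$ we use Shor's lower bound for up-right matching \cite{Shor}. In its dual form it states that, for independent uniform points $Y_i$ in a square,
\begin{align*}
\E\sup_{C\ {\rm increasing}}\sum_{i=1}^N\epsilon_i\ind{Y_i\in C}\ge c\sqrt N\log^{3/4}(eN)\;.
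\end{align*}
The law of $\log\bV$ is a mixture in which the uniform law on $B$ has weight at least $c$. Condition on the mixture labels, average out the signs of the other points and apply (\ref{eq:sym}). This gives $2e_k+k^{-1/2}\ge c\tilde w(k)$. Since also $e_k\ge q_k\ge ck^{-1/2}$, the claim follows.\qed

\subsection{Proof of Theorem \ref{th:bias}}
Condition on $X_{n:n-k}=x$. Put $b=b(x)$ and $\beta=1-e^{-\alpha}$. The error never exceeds one, so we may assume $b\le\{\beta\wedge(1-\beta)\}/2$.

\textit{The tail index.} Let $\pi_l=\nu_x(v_1>e^l)$, $l\ge0$. The ratio $\pi_{l+1}/\pi_l=\nu_{xe^l}(v_1>e)$ is within $b$ of $1-\beta$. Therefore $\log v_1$ has a bounded second moment under $\nu_x$, and $\sum_l\pi_l$ lies between $1/(\beta+b)$ and $1/(\beta-b)$. Moreover,
\begin{align*}
\int\log v_1\,\nu_x(\mathrm dv)=\sum_{l\ge0}\pi_l\int_0^1\nu_{xe^l}(v_1>e^s)\,\mathrm ds\;,
\end{align*}
and each integral on the right is within $b$ of $\beta/\alpha$. So the left side is within $Kb$ of $1/\alpha$, and $\E|\alpha/\hat\alpha-1|\le K(b+k^{-1/2})$.

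For indices $a<a'$, the Pareto density with index $a$ is at least $a/a'$ times the one with index $a'$. Their total variation distance is thus at most $1-a/a'$. Hence $\|\nu_{\hat\alpha,\hat H}-\nu_{\alpha,\hat H}\|\le|\alpha/\hat\alpha-1|$, and it remains to treat $\nu_{\alpha,\hat H}$.

\textit{The angles.} Let $y\ge x$ and $B=\{v_1\le e\}$. For increasing $C$, the set $C\cap B$ is the difference of two nested increasing sets. So $|\nu_y(C\cap B)-\nu(C\cap B)|\le2b$. Since $\nu(B)=\beta$ and $|\nu_y(B)-\beta|\le b$,
\begin{align*}
\|\nu_y(\cdot\mid B)-\nu(\cdot\mid B)\|\le\delta:=3b/\beta\;.
\end{align*}
By Strassen's theorem \cite[Theorem 11]{Str}, if two laws differ by at most $\delta$ on all increasing sets, they can be coupled so that the first vector is below the second with probability at least $1-\delta$. Take such a pair $\bW\sim\nu_y(\cdot\mid B)$, $\bW'\sim\nu(\cdot\mid B)$, with angles $\vartheta,\vartheta'$. The law of $\vartheta'$ is $H$, because $V_1$ and $\Theta$ are independent.

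Let $\Lambda\in[-1,1]$ be the logarithm of the ratio of the first coordinates of $\bW'$ and $\bW$. Integrating tail probabilities gives $\E\Lambda\le\delta$. Also $\pr(\Lambda<0)\le\delta$, so $\E\Lambda_+\le2\delta$. On the event $\bW\le\bW'$ we have $\Lambda\ge0$ and $\vartheta\le e^\Lambda\vartheta'$. By (\ref{eq:lip}),
\begin{align}\label{eq:couple}
\E\sup_C\{f_C(\vartheta)-f_C(\vartheta')\}\le(1+2\alpha)\delta\;.
\end{align}
The law of the angle under $\nu_x$ is the mixture of the laws of $\vartheta$ for $y=xe^l$, with weights $\pi_l-\pi_{l+1}$. So it too can be coupled with $H$ as in (\ref{eq:couple}). Taking $k$ independent copies of this coupling yields
\begin{align*}
\E\sup_C(\hat Hf_C-Hf_C)\le q_k+(1+2\alpha)\delta\;.
\end{align*}
Exchanging the two laws in Strassen's theorem gives the same bound for the opposite sign. Both suprema are nonnegative. Add them and integrate over $x$.\qed

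\subsection{Proof of Theorem \ref{th:minimax}}
The variable $\bar F(X_{n:n-k})$ has the Beta$(k+1,n-k)$ law, so
\begin{align}\label{eq:beta}
\E\bar F(X_{n:n-k})^\rho\asymp(k/n)^\rho\;.
\end{align}
The upper bound in part 1 follows from (\ref{eq:second}), (\ref{eq:beta}), Theorem \ref{th:bias} and Proposition \ref{pr:incr}. For the lower bounds, fix $\alpha\in I$ and write $\nu_H=\nu_{\alpha,H}$.

\textit{All estimators.} Let $A$ be a large constant. Let $k$ be the smallest integer such that
\begin{align*}
r:=\frac L2\left(\frac k{2n}\right)^\rho\ge Aw(k)\;.
\end{align*}
For large $n$ we have $1<k<n$, and minimality gives $a_n\le Kw(k-1)\le Kw(k)$.

Let $X_1$ be Pareto with index $\alpha$, and define $x_0$ by $\bar F(x_0)=k/(2n)$. For a law $H$ on $[1,e)^{d-1}$, let $P_H$ be the law of $X_1(1,\Theta)$, where, given $X_1$, the angle has law $H$ if $X_1>x_0$ and law $H_0$ otherwise. Put $\Delta=\|\nu_H-\nu_{H_0}\|$. For $x\ge x_0$ we have $\nu_x=\nu_H$. For $1\le x<x_0$,
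\begin{align*}
\nu_x(C)-\nu_{H_0}(C)=\frac{\bar F(x_0)}{\bar F(x)}\,(\nu_H-\nu_{H_0})(xC/x_0)\;,
\end{align*}
so $\|\nu_x-\nu_H\|\le2\Delta$. For $x<1$, (\ref{eq:second}) holds because $L\ge1$. Thus $P_H\in\mathcal P$ whenever $\Delta\le r$.

Now let $H$ be the empirical law of $2k$ draws from $H_0$. With probability at least $1/2$, at most $k$ first components exceed $x_0$. This event is independent of $H$. On it, construct $H'$ as for (\ref{eq:resample}), and put $\Delta'=\|\nu_{H'}-\nu_{H_0}\|$ and $D=\|\nu_H-\nu_{H'}\|$. The same symmetry argument gives
\begin{align*}
2\sup_{\mathcal P}\E\|T-\nu\|\ge\frac12\,\E\left[D\ind{\Delta\vee\Delta'\le r}\right]\ge\frac12\left(\E D-\frac{4\,\E\Delta^2}r\right)\;,
\end{align*}
where we used $D\le2(\Delta\vee\Delta')$. By (\ref{eq:resample}) and Proposition \ref{pr:incr}, $\E D\ge cw(k)$. By the Efron--Stein inequality, $\E\Delta^2\le q_{2k}(H_0)^2+1/k\le Kw(k)^2$. These two constants do not depend on $A$. For large $A$ the right side is therefore at least $cw(k)\ge ca_n$.

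\textit{The empirical estimator.} Choose $\kappa\in(0,1)$ with $\kappa\le(1-\kappa)^{1+\rho}$. Let $\bX=X_1(1,\Theta)$, where $\Theta\sim H_0$ is independent of $X_1$ and
\begin{align*}
\bar F(x)=(1-\kappa)x^{-\alpha}+\kappa x^{-\alpha(1+\rho)}\;,\qquad x\ge1\;.
\end{align*}
Then $\nu_x=(1-\kappa_x)\nu+\kappa_x\nu_{\alpha(1+\rho),H_0}$ with $\kappa_x=\kappa x^{-\alpha(1+\rho)}/\bar F(x)$. We have $\kappa\bar F(x)^\rho\le\kappa_x\le\bar F(x)^\rho$, so this law belongs to $\mathcal P$.

Consider the risk of $\hat\nu^{\rm E}$ given $X_{n:n-k}=x$. By maximal coupling it is at least $e_k-\kappa_x$. It is also at least the absolute bias on $\{v_1>2\}$, which equals $2^{-\alpha}(1-2^{-\alpha\rho})\kappa_x$. Hence it is at least $c(e_k+\kappa_x)$. By Proposition \ref{pr:incr} and (\ref{eq:beta}), the risk is at least $c\{\tilde w(k)+(k/n)^\rho\}$ for every $k$.\qed

\subsection{Proof of Proposition \ref{pr:rank}}
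Let $U_{j,1}<\cdots<U_{j,n}$ be the ordered values of $\bar F_j(X_{ij})$, $i\le n$, and put $\zeta_{j,s}=\max_{t\ge s}|\log(nU_{j,t}/t)|$. The standardized angle of observation $i$ has coordinates $U_{1,R_{i1}}/U_{j,R_{ij}}$. By (\ref{eq:lip}),
\begin{align*}
\|\nu_{1,\tilde H}-\nu_{1,\hat H}\|\le\frac1k\sum_{i:R_{i1}\le k}\ \sum_{j=1}^d\zeta_{j,R_{ij}}\le\frac1k\sum_{j=1}^d\sum_{s=1}^k\zeta_{j,s}\;,
\end{align*}
because the ranks in a column are distinct and $\zeta_{j,s}$ is nonincreasing in $s$. By R\'enyi's representation, $(-\log U_{j,t})_t$ has the law of $(\sum_{l=t}^nE_l/l)_t$, with independent standard exponentials $E_l$. Doob's inequality and $|\sum_{l=t}^n1/l-\log(n/t)|\le1/t$ give $\E\zeta_{j,s}\le2\sqrt{2/s}+1/s$. Summing over $s\le k$ completes the proof.\qed

\section{Additional comments and future research}
\begin{enumerate}
\item Radial monotonicity cannot be dropped from Theorem \ref{th:ineq}. If $H$ is a point mass and $\mathcal C$ consists of finite unions of rational intervals on the corresponding ray, the quasi-spectral estimator has error zero and the empirical one has error one.
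\item For Vapnik--Chervonenkis classes, such as the orthants used in \cite{KT}, both errors are $O(k^{-1/2})$ and only the constant can improve. A gain in rate needs a richer class.
\item At the boundary $e_k^*=O(k^{-1/3})$, the proof of Theorem \ref{th:law} gives $q_k^*=O(k^{-1/2}\log k)$. We do not determine the best power of the logarithm.
\item The number $k$ in Theorem \ref{th:minimax} is deterministic and depends on $\rho$. A data-driven choice of $k$ and an extension to regularly varying time series remain to be studied.
\end{enumerate}

\end{document}
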